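# On the Exact Price of Demand Censoring in the Discrete Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

A newsvendor orders an indivisible good for $T$ periods and observes only sales. The optimal order is at most $M$, and the unknown demand distribution function stays at least $\varepsilon$ away from the critical fractile $\beta$. Besbes and Muharremoglu (2013) showed that the minimax regret is logarithmic in $T$, with upper and lower bounds that differ by unbounded factors in $M$ and $\varepsilon$. We determine its order for all $M$, $\varepsilon$ and $T$, and the exact coefficient of $\log T$. Our main result gives its asymptotic value. As $\varepsilon\to0$ and $L=\log(\varepsilon^2T)\to\infty$, uniformly in $M$, the minimax regret is equivalent to $\beta(1-\beta)M\Phi/(2\varepsilon)$, where $\Phi$ solves $\Phi-e^{1-\Phi}=L/M$. With observable demand the same formula holds with $\Phi=1$. Censoring therefore multiplies the minimax regret by an explicit factor, which tends to one if and only if $L/M$ tends to zero.

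*Key words:* demand censoring; newsvendor; minimax regret; sequential testing; sharp asymptotics

## 1. Introduction

A retailer who sells out does not learn how much more could have been sold. When the good is indivisible, the sales recorded at one order level may never reveal whether an additional unit would pay for itself. The retailer must occasionally stock a unit that appears unprofitable.

Besbes and Muharremoglu (2013), hereafter BM, quantified this effect. They considered distributions whose optimal order is at most $M$ and whose distribution function is separated from the critical fractile by $\varepsilon$. The minimax regret is bounded in the horizon $T$ if demand is observed. If only sales are observed, their Theorems 3 and 4 place it, for large $T$, between quantities of order

$$
M+\varepsilon^{-1}\log T\qquad\text{and}\qquad \varepsilon^{-2}\log M\,[M\log M+\log T],
$$

where the powers of $\varepsilon$ are read from their proofs.

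These bounds show that censoring matters eventually. They do not say by how much, or at what horizon it begins to matter. BM also found numerically that the effect of discreteness fades as the demand unit becomes small. Answering such questions requires constants that are sharp jointly in $M$ and $T$, and this paper provides them.

### 1.1. Summary of Main Results

Normalize the underage and overage costs to sum to one, let $\beta$ be the critical fractile, and put $L=\max\{0,\log(\varepsilon^2T)\}$. Let $\mathcal R^c$ be the minimax regret under censoring. Theorem 5 describes it at three levels of precision.

First, up to constants that depend only on $\beta$,

$$
\mathcal R^c\asymp\min\{\sqrt T,1/\varepsilon\}\,(M+L).
$$

Second, for fixed $M$ and $\varepsilon$, we have $\mathcal R^c=\kappa\log T+O(\log\log T)$. The coefficient $\kappa$ is explicit and does not depend on $M$.

Third, as $\varepsilon\to0$ and $L\to\infty$, with no restriction on $M$,

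$$
\mathcal R^c\sim\frac{\beta(1-\beta)}{2\varepsilon}\,M\,\Phi(L/M),\qquad\text{where }\ \Phi(z)-e^{1-\Phi(z)}=z. \tag{1}
$$

With observable demand, or with a lost sales indicator, the factor $\Phi(L/M)$ disappears (Theorem 6). This factor is thus the price of censoring.

Other nonparametric work has addressed different regimes. Huh and Rusmevichientong (2009) obtain logarithmic regret for continuous demand with a density bounded below. Lugosi et al. (2024) obtain square-root regret, up to logarithms, for arbitrary discrete demand sequences. Han et al. (2026) obtain square-root rates, again up to logarithms, for multiperiod systems. Yang and Shi (2023) show that strictly convex costs can force regret of order $T^{2/3}$. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) study a single decision made from a fixed censored sample. Closer to our setting, Zhao and Chen (2019) give gap-dependent logarithmic bounds for elimination under one-sided feedback, without sharp constants. We know of no earlier matching bounds in $(M,\varepsilon,T)$ for the class of BM, and of no analogue of (1).

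### 1.2. Connection to Bandits and Sequential Testing

Exact coefficients of $\log T$ for a fixed instance go back to Lai and Robbins (1985) and, for structured problems, to Graves and Lai (1997). The idea of exploring only next to the apparent optimum appears in BM and in the unimodal bandits of Combes and Proutiere (2014). For two arms with a known gap, Bubeck et al. (2013) and Garivier et al. (2016) identify the scale $\log(\varepsilon^2T)/\varepsilon$, the latter with sharp Gaussian constants. Kobzar and Kohn (2022) compute small-gap constants for a symmetric two-armed problem.

Fixed-instance asymptotics discard the initial cost of locating the optimum. Here that cost is of order $M/\varepsilon$, and (1) arises from trading it against the logarithmic term.

Several of our tools are borrowed. We use likelihood ratio statistics (Wald 1945) and betting statistics for bounded means (Honda and Takemura 2010, Waudby-Smith and Ramdas 2024). We eliminate actions from the informative end, as in Zhao and Chen (2019), and we use importance weighting of sales data, as in Lugosi et al. (2024).

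## 2. Problem Formulation

Demands $D_1,D_2,\dots$ are independent nonnegative integers with distribution function $F$ and finite mean. Orders are nonnegative integers, and leftover stock perishes. An order $x$ has expected cost

$$
Q(F,x)=h\,\mathbb E(x-D)^++b\,\mathbb E(D-x)^+,\qquad h,b>0.
$$

We take $h+b=1$; in general every regret below is multiplied by $h+b$. With $\beta=b/(h+b)$, an optimal order is $x^*=\min\{x:F(x)\ge\beta\}$.

### 2.1. Informational Levels and Admissible Policies

After ordering $x_t$, the decision maker sees $D_t$ in the *observable* setting ($u$) and $\min\{D_t,x_t\}$ in the *censored* setting ($c$). In the *partially censored* setting ($pc$), the sales come with the indicator $\mathbf 1\{D_t>x_t\}$. An admissible policy bases each order on past observations. Our policies are deterministic, and our lower bounds also cover randomized policies.

### 2.2. Objective

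The regret of a policy $\pi$ and the minimax regret in setting $a\in\{u,pc,c\}$ are

$$
R^\pi(F,T)=\mathbb E\sum_{t=1}^T[Q(F,x_t)-Q(F,x^*)],\qquad \mathcal R^a=\inf_\pi\sup_{F\in\mathcal F}R^\pi(F,T).
$$

Clearly $\mathcal R^u\le\mathcal R^{pc}\le\mathcal R^c$.

Put $F(-1)=0$ and $\Delta_i=|F(i)-\beta|$. We say that an order $x$ *stocks unit* $i\ge0$ if $x>i$. Unit $i$ is *good* if $i<x^*$ and *bad* otherwise. Since $Q(F,i+1)-Q(F,i)=F(i)-\beta$,

$$
Q(F,x)-Q(F,x^*)=\sum_{i\text{ bad, stocked}}\Delta_i+\sum_{i\text{ good, not stocked}}\Delta_i. \tag{2}
$$

Sales reveal $\mathbf 1\{D_t\le i\}$ for every stocked unit $i$.

### 2.3. Assumptions and Notation

Fix an integer $M\ge1$ and $0<\varepsilon\le\bar\varepsilon:=\min\{\beta,1-\beta\}/2$, the range used in the lower bound of BM. Their class is

$$
\mathcal F=\{F:\ x^*\le M,\ \ F(x^*-1)\le\beta-\varepsilon,\ \ F(x^*)\ge\beta+\varepsilon\}.
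$$

As in BM, policies may be tuned using $M$ and $\varepsilon$. Let $\mathrm{kl}$ be the Bernoulli relative entropy, and define

$$
\sigma^2=\beta(1-\beta),\qquad \Gamma=\frac{\sigma^2}{2\varepsilon},\qquad q=\beta-\varepsilon,\qquad \kappa=\max_{p\in[\beta+\varepsilon,1]}\frac{p-\beta}{\mathrm{kl}(p,q)}. \tag{3}
$$

The function $\Phi$ in (1) is increasing on $[0,\infty)$ and satisfies $\max\{1,z\}\le\Phi(z)\le1+z$.

The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and may change between occurrences. In theorem statements, $o(1)$ denotes a term that tends to zero as $\varepsilon\to0$ and $L\to\infty$, uniformly in $M$. That is, it is smaller in absolute value than any given $\delta>0$ once $\varepsilon\le\varepsilon_0(\beta,\delta)$ and $L\ge L_0(\beta,\delta)$.

## 3. The Minimax Regret

All proofs are in Appendix A.

### 3.1. Observable Demand

We begin with the benchmark against which censoring is measured.

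**Theorem 1.** *For all $M,\varepsilon,T$, we have $\mathcal R^u\ge cM\min\{\sqrt T,1/\varepsilon\}$. Moreover, $\mathcal R^u\ge(1-o(1))\,\Gamma M$.*

The first bound follows from a standard two-point argument. The second is attained (Theorem 6), so $\Gamma$ is the cost of learning whether one unit is good when information is free.

### 3.2. Censored Demand

#### 3.2.1. A Lower Bound on Achievable Performance

**Theorem 2.** *For all $M,\varepsilon,T$, we have $\mathcal R^c\ge\kappa\,[L-\log(1+L)-1]$. Moreover,*

$$
\mathcal R^c\ge(1-o(1))\,\Gamma M\,\Phi(L/M).
$$

**Proof Sketch and Intuition.** Nature makes either all $M$ units good or all of them bad. In the second case a policy must keep testing one unit, at a cost of about $\Gamma L$. In the first case testing is free. A policy can even out the two cases by leaning toward small orders. A bias $\alpha$ on the log-likelihood scale gives regrets of about $\Gamma M(1+\alpha)$ and $\Gamma(Me^{-\alpha}+L)$, which agree when $1+\alpha=\Phi(L/M)$. The proof bounds a weighted sum of the two regrets to show that no policy does better.

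#### 3.2.2. A Rate-Optimal Policy

Our policies combine two routines. The first proposes an order quantity, and the second uses that quantity while checking it. Both run in blocks of $m$ periods. We write $D^{(1)},\dots,D^{(m)}$ for the demands in the current block.

**Algorithm 1** ($\mathrm{Search}(\ell,m,n,r,s)$)

*Step 1. Initialization.* Set the ceiling $y=M$ and the scores $S_i=0$ for $\ell\le i<M$.

*Step 2. Ordering.* In each of $n$ blocks:

- Order $y$ in the first period. In the other periods, order
$$
\min\big\{y,\ \ell+\max\{1,\ \#\{i:\ell\le i<y,\ S_i<-s\}\}\big\}. \tag{4}
$$
- For $\ell\le i<y$, add to $S_i$ the quantity
$$
Z_i=\sum_{t=1}^m\big(\mathbf 1\{D^{(t)}\le\ell\}-\beta\big)+m\,\mathbf 1\{\ell<D^{(1)}\le i\}. \tag{5}
$$
- If $S_i\ge r$ for some $\ell\le i<y$, lower $y$ to the smallest such $i$.

*Step 3. Output.* Return $y$.

Whenever $y>\ell$, every order stocks unit $\ell$, so (5) can be computed from sales.

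For the second routine, let $p^*$ be a maximizer in (3). Lemma 2 shows that $p^*<1$. Define

$$
\xi(y)=y\log\frac{p^*}{q}+(1-y)\log\frac{1-p^*}{1-q},\qquad H(w)=\frac1{\varepsilon^2}\int_0^w\frac{e^v\,dv}{(1+v)^2},\qquad g=H^{-1}.
$$

**Algorithm 2** ($\mathrm{Audit}(k,m,r,K)$, where $0\le K\varepsilon\le1/4$)

*Step 1. Initialization.* Set $U=V=W=W'=0$ and $j=1$.

*Step 2. Ordering.* Block $j$ is a *probe* if $k<M$ and $\max\{W,W'\}<g(j)$. Order $k+1$ in the first period of a probe, and $k$ in all other periods.

*Step 3. Updating.* Add $\mathbf 1\{D^{(1)}\le k-1\}-\beta$ to $V$. If the block is a probe, let

$$
Y=\mathbf 1\{D^{(1)}\le k\},\qquad \hat Y=\frac1m\sum_{t=1}^m\mathbf 1\{D^{(t)}\le k-1\}+\mathbf 1\{D^{(1)}=k\},
$$

and add $\beta-Y$ to $U$, $\xi(Y)$ to $W$, and $\log(1+K\varepsilon(\hat Y-q))$ to $W'$.

*Step 4. Loop.* If $\max\{U,V\}\ge r$, stop with an *alarm*. Otherwise increase $j$ by one and return to Step 2.

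The statistics $U$ and $V$ detect that $k$ is too low or too high, respectively. The statistics $W$ and $W'$ measure the evidence that unit $k$ is bad.

The policy $\pi^c$ proceeds in rounds, each using fresh data. A round runs $\mathrm{Search}(0,1,\lceil8/\varepsilon^2\rceil,1/\varepsilon,0)$ and passes its output $k$ to $\mathrm{Audit}(k,1,1/\varepsilon,0)$. An alarm starts the next round. The policy does not use $T$.

**Theorem 3.** *For all $M,\varepsilon,T$,*

$$
\sup_{F\in\mathcal F}R^{\pi^c}(F,T)\le\kappa L+\frac C\varepsilon\,[M+\log(2+L)].
$$

**Proof Sketch and Intuition.** A wrong candidate triggers an alarm at a speed proportional to its largest per-unit loss, so it costs $O(M/\varepsilon)$. The threshold $g(j)$ grows with the age of the current audit, so audits that end in an alarm spend little on probes. The logarithmic cost is paid only once.

#### 3.2.3. An Asymptotically Minimax Policy

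To attain (1), we also need the best constant in the term of order $M/\varepsilon$.

**Algorithm 3** ($\pi^{\rho,\alpha}$, with an integer $\rho\ge2$ and a bias $\alpha\ge0$)

*Step 1. Pilot.* Order $M$ for $n_0=\lceil\varepsilon^{-3/4}\rceil$ periods, and compute the empirical distribution function $\hat F(i)$ for $0\le i<M$. Put $\eta=\varepsilon^{1/4}$. Let $\ell$ be the first such $i$ with $\hat F(i)\ge\beta-\eta$, or $M$ if there is none.

*Step 2. Search.* Put $m=\rho^2$, $n=\lceil\rho^3/\varepsilon^2\rceil$ and $r=\rho/\varepsilon$. Let $k$ be the output of $\mathrm{Search}(\ell,m,n,r,\alpha\Gamma)$.

*Step 3. Audit.* Run $\mathrm{Audit}(k,m,r,\rho)$. After an alarm, switch to $\pi^c$.

**Theorem 4.** *For each $\rho$ there is $\varepsilon_0(\beta,\rho)>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $M,T,\alpha$,*

$$
\sup_{F\in\mathcal F}R^{\pi^{\rho,\alpha}}(F,T)\le\Gamma\max\{M(1+\alpha),\ Me^{-\alpha}+L\}+C\Gamma\Big[\frac{M+L}{\rho}+\rho+\log(2+L)\Big].
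$$

**Proof Sketch and Intuition.** There are two obstacles. First, the search must learn about every unit almost as fast as with observable demand. The difficult units are those with $F(i)$ near $\beta$. For them the event $\{\ell<D\le i\}$ is rare, so sampling it only once per block adds little variance to (5).

Second, a distribution with $x^*=M-1$ threatens to impose both the understocking cost $\Gamma M(1+\alpha)$ and the testing cost $\Gamma L$. The policy always avoids one of them. If $F(x^*-1)$ is far from $\beta$, the pilot identifies all good units. If it is close to $\beta$, most of the noise in testing unit $x^*$ comes from $\mathbf 1\{D\le x^*-1\}$, which is observed for free at the optimal order. The statistic $W'$ averages out that noise and makes testing cheap.

Combining the bounds gives our main result.

**Theorem 5.** *The minimax regret under censoring satisfies the following.*

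*(a) For all $M,\varepsilon,T$,*

$$
c\min\{\sqrt T,1/\varepsilon\}(M+L)\le\mathcal R^c\le C\min\{\sqrt T,1/\varepsilon\}(M+L).
$$

*(b) For all $M,\varepsilon,T$, we have $|\mathcal R^c-\kappa L|\le C[M+\log(2+L)]/\varepsilon$.*

*(c) As $\varepsilon\to0$ and $L\to\infty$, uniformly in $M\ge1$,*

$$
\mathcal R^c=(1+o(1))\,\frac{\beta(1-\beta)}{2\varepsilon}\,M\,\Phi(L/M).
$$

### 3.3. Partially Censored Demand

BM observed that the lost sales indicator supplies the information of one extra unit at no cost. We can therefore remove that unit from both routines.

**Theorem 6.** *For all $M,\varepsilon,T$, we have $\mathcal R^{pc}\le CM\min\{\sqrt T,1/\varepsilon\}$. Moreover, both $\mathcal R^u$ and $\mathcal R^{pc}$ equal $(1+o(1))\,\Gamma M$.*

This removes the factor $(\log M)^2$ from Theorem 5 of BM. It also shows that, to first order, the indicator is worth as much as observing all lost sales.

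## 4. Role of Granularity

Theorems 5 and 6 give $\mathcal R^c/\mathcal R^u=(1+o(1))\Phi(L/M)$. Some values of the limit follow.

| $L/M$ | 0 | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|---|
| $\Phi(L/M)$ | 1 | 1.05 | 1.27 | 1.57 | 2.28 | 5.02 |

Censoring has a first-order effect only when $\varepsilon^2T$ is at least exponential in the number of order levels. Refining the demand unit increases $M$ and postpones that point. Note also that $\Phi(z)=1+z/2+O(z^2)$ near zero. Adding the testing cost to the benchmark would give $1+z$, so the downward bias saves about half of that cost when $z$ is small.

## 5. Conclusions

The minimax regret of the censored discrete newsvendor balances the cost of classifying $M$ units against the cost of repeatedly checking one. Equation (1) gives the outcome when the separation is small and the horizon is long.

Our policies use $M$ and $\varepsilon$, and the optimal bias also uses $T$. We have not determined the price of adapting to these parameters, or the analogue of (1) when $\varepsilon$ is fixed and $M$ grows in proportion to $\log T$.

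## Appendix A. Proofs

### Preliminaries

By (2), the regret of each period is nonnegative. Letting a routine run past the horizon can therefore only increase its regret.

**Lemma 1.** *Let $S_j$ be a random walk with $S_0=0$ and bounded increments distributed as $X$. Let $y\ge0$ and $\varphi>0$.*

*(a) If $\mathbb Ee^{\varphi X}\le1$, then $\mathbb P(\sup_jS_j\ge y)\le e^{-\varphi y}$.*

*(b) If $X$ has mean $-\mu\le0$ and lies in an interval of length $d$, then*

$$
\mathbb P(\sup_jS_j\ge y)\le e^{-8\mu y/d^2},\qquad \mathbb P(S_j\ge0\text{ for some }j\ge t)\le e^{-2\mu^2t/d^2}.
$$

*(c) If $X\le d$ has mean $\mu>0$, the first time $\tau$ with $S_\tau\ge y$ satisfies $\mu\,\mathbb E\tau\le y+d$.*

*(d) If $X\le d$ has mean $\mu>0$ and $\mathbb Ee^{-\varphi X}\le1$, then*

$$
\mu\,\mathbb E\#\{j\ge0:S_j\le-y\}\le d+\frac{e^{-\varphi y}}\varphi,\qquad \mu\,\mathbb E\#\{j\ge0:S_j\le y\}\le d+y+\frac1\varphi .
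$$

*Proof.* Part (a) is the maximal inequality for nonnegative supermartingales. For (b), combine that inequality with the bound $\mathbb Ee^{\varphi X}\le e^{-\varphi\mu+\varphi^2d^2/8}$ of Hoeffding (1963). Take $\varphi=8\mu/d^2$ for the first claim. For the second, take $\varphi=4\mu/d^2$ and start the supermartingale at time $t$. Part (c) follows from Wald's identity.

For (d), let $G(x)=e^{-\varphi x}/\varphi$ for $x\ge0$ and $G(x)=1/\varphi-x$ for $x<0$. We claim that

$$
\mathbb EG(x+X)\le G(x)-\mu\mathbf 1\{x\le-d\}.
$$

For $x\le-d$, this holds by linearity. For $x\ge0$, it holds because $G(z)\le e^{-\varphi z}/\varphi$ for all $z$. For $-d<x<0$, write $G(z)=1/\varphi-z+J(z)$, where $J(z)=\mathbf 1\{z>0\}(e^{-\varphi z}-1+\varphi z)/\varphi$ is nondecreasing. Then

$$
\mathbb EG(x+X)-G(x)\le-\mu+\mathbb EJ(X)\le-\mu+\mathbb E(e^{-\varphi X}-1+\varphi X)/\varphi\le0 .
$$

Now fix a real $z$ and sum the claim along the walk $S_j-z-d$. Since $G$ is nonnegative and 1-Lipschitz,

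$$
\mu\,\mathbb E\#\{j\ge0:S_j\le z\}\le G(-z-d)\le d+G(-z).
$$

Take $z=-y$ and $z=y$. □

**Lemma 2.** *We have $p^*<1$. With $\theta=\xi(1)-\xi(0)>0$:*

*(a) $\mathbb Ee^{\xi(Y)}\le1$ if $Y$ is Bernoulli with mean at most $q$.*

*(b) $\xi(p)\ge(p-\beta)/\kappa$ for $p\ge\beta+\varepsilon$, and $\xi(y)\le\theta(y-\beta)$ for all $y$.*

*(c) $c/\varepsilon\le\kappa\le1/(8\varepsilon)$ and $\theta\le C\varepsilon$. Also, $\kappa/\Gamma\to1$ as $\varepsilon\to0$.*

*Proof.* The function $\mathrm{kl}(p,q)-(p-\beta)/\kappa$ is nonnegative on $[\beta+\varepsilon,1]$ and vanishes at $p^*$. Its derivative tends to $+\infty$ at $1$, so $p^*<1$. Its derivative at $p^*$ is $\theta-1/\kappa$. This is nonnegative, and it is zero unless $p^*=\beta+\varepsilon$. Since

$$
\xi(y)=(p^*-\beta)/\kappa+\theta(y-p^*),
$$

part (b) follows. The expectation in (a) increases with the mean of $Y$ and equals one when that mean is $q$.

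For (c), write $\Delta=p^*-\beta$. Pinsker's inequality gives $\kappa\le\Delta/[2(\Delta+\varepsilon)^2]\le1/(8\varepsilon)$. The bound $\mathrm{kl}(\beta+\varepsilon,q)\le4\varepsilon^2/[q(1-q)]$ gives $\kappa\ge c/\varepsilon$. Either $\theta=1/\kappa$ or $p^*=q+2\varepsilon$, and in both cases $\theta\le C\varepsilon$.

The same inequalities give $\Delta\le C\varepsilon$. As $\varepsilon\to0$, Taylor expansion then yields $\kappa\sim2\sigma^2\Delta/(\Delta+\varepsilon)^2$, and the last expression is at most $\Gamma$. Conversely, $\kappa\ge\varepsilon/\mathrm{kl}(\beta+\varepsilon,q)\sim\Gamma$. □

**Lemma 3.** *We have $g(t)\le2\varepsilon^2t$ and $g(T)\le L+C\log(2+L)$. If $X\ge0$ satisfies $\mathbb P(X\ge v)\le e^{-\gamma v}$ for all $v\ge0$, where $\gamma\ge1$, then $\mathbb EH(X)\le1/(\gamma\varepsilon^2)$.*

*Proof.* The first bound follows from $e^v/(1+v)^2\ge1/2$. If $w=g(T)\ge1$, then $e^L\ge\varepsilon^2H(w)\ge e^{w-1}/(1+w)^2$. Thus $w\le L+1+2\log(1+w)$, which gives the second bound. Finally, since $e^{-v}\le1/(1+v)$,

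$$
\varepsilon^2\,\mathbb EH(X)\le\int_0^\infty\frac{e^{-(\gamma-1)v}}{(1+v)^2}\,dv\le\int_0^\infty\frac{dv}{(1+v)^{\gamma+1}}=\frac1\gamma .\qquad\square
$$

### Proof of Theorem 1

For $\Delta\in[\varepsilon,\bar\varepsilon]$, let $F_\pm$ put mass $\beta\pm\Delta$ at $0$ and the remaining mass at $M$. Both belong to $\mathcal F$. The optimal order is $0$ under $F_+$ and $M$ under $F_-$. Let $R_\pm$ be the corresponding regrets of a policy, and let $\Lambda_j$ be the likelihood ratio of $F_-$ to $F_+$ for $j$ demands. With $z_t=\min\{x_t,M\}$, equation (2) gives

$$
R_++R_-\ge\Delta\sum_{t=1}^T\mathbb E_+[z_t+\Lambda_{t-1}(M-z_t)]\ge\Delta M\sum_{j=0}^{T-1}\mathbb E_+\min\{1,\Lambda_j\}. \tag{A1}
$$

Take $\Delta=\max\{\varepsilon,\bar\varepsilon/\sqrt T\}$. The inequality of Bretagnolle and Huber (1979) gives

$$
\mathbb E_+\min\{1,\Lambda_j\}\ge\tfrac12e^{-j\,\mathrm{kl}(\beta+\Delta,\beta-\Delta)}\ge\tfrac12e^{-Cj\Delta^2}.
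$$

The first $\lceil(\bar\varepsilon/\Delta)^2\rceil\le T$ terms in (A1) are therefore at least $c$. Hence $R_++R_-\ge cM/\Delta$, which proves the first claim.

The second claim follows from (A1) with $\Delta=\varepsilon$ and the next lemma with $w=1$, because $n\le T$ when $L$ is large.

**Lemma 4.** *Let $\Delta=\varepsilon$ and $\Psi(w)=w(2-\log w)$. For every $\delta>0$ there are $B$ and $\varepsilon_0>0$, depending only on $\beta$ and $\delta$, such that for $\varepsilon\le\varepsilon_0$ and $n=\lceil B/\varepsilon^2\rceil$,*

$$
\varepsilon\sum_{j=0}^{n-1}\mathbb E_+\min\{1,w\Lambda_j\}\ge\Gamma(\Psi(w)-\delta)\qquad\text{for all }w\in(0,1].
$$

*Proof.* The law of $\Lambda_j$ does not depend on $M$. Under $F_+$, the increments of $\log\Lambda_j$ are $O(\varepsilon)$. Their mean and variance are asymptotic to $-2\varepsilon^2/\sigma^2$ and $4\varepsilon^2/\sigma^2$. For $j=\lfloor t\sigma^2/(4\varepsilon^2)\rfloor$, the Lindeberg central limit theorem shows that $\log\Lambda_j$ converges in law to $X_t\sim N(-t/2,t)$. For fixed $w$ and $B$, bounded convergence gives

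$$
\frac\varepsilon\Gamma\sum_{j=0}^{n-1}\mathbb E_+\min\{1,w\Lambda_j\}\longrightarrow\frac12\int_0^{4B/\sigma^2}\mathbb E\min\{1,we^{X_t}\}\,dt .
$$

We have

$$
\int_0^\infty(2\pi t)^{-1/2}e^{-(y+t/2)^2/(2t)}\,dt=2\min\{1,e^{-y}\}.
$$

As $B\to\infty$, the preceding limit therefore increases to

$$
\int_{\mathbb R}\min\{1,we^y\}\min\{1,e^{-y}\}\,dy=\Psi(w).
$$

The sum is nonnegative and nondecreasing in $w$, and $\Psi$ extends continuously to $[0,1]$ with $\Psi(0)=0$. Applying the result on a finite grid of values of $w$ gives uniformity. □

### Proof of Theorem 2

We may assume $L>0$, so that $\varepsilon^2T=e^L$. Fix a policy with worst-case regret $R$. Both asserted lower bounds are at most $(M+L)/\varepsilon$, so we may also assume $R\le(M+L)/\varepsilon$.

Let $F_+$ and $F_-$ be supported on $\{0,M\}$, with masses $p\in[\beta+\varepsilon,1)$ and $q$ at zero, respectively. A zero order reveals nothing, and a positive order reveals the demand. Let $N$ be the number of positive orders. By (2),

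$$
\varepsilon M\,\mathbb E_-(T-N)\le R. \tag{A2}
$$

*Step 1: The number of positive orders.* Put $\nu_\pm=\mathbb E_\pm N/T$. The relative entropy between the two laws of the history is $\mathbb E_+N\cdot\mathrm{kl}(p,q)$. Data processing, in the form used by Garivier et al. (2019), gives

$$
\mathbb E_+N\cdot\mathrm{kl}(p,q)\ge\mathrm{kl}(\nu_+,\nu_-)\ge(1-\nu_+)\log\frac1{1-\nu_-}-\log2 .
$$

By (A2), $1-\nu_-\le(1+L)e^{-L}$. If the left side above is less than $L$, then $\mathrm{kl}(p,q)\ge8\varepsilon^2$ implies $\nu_+L\le L^2e^{-L}/8<1-\log2$. In either case,

$$
\mathbb E_+N\cdot\mathrm{kl}(p,q)\ge L-\log(1+L)-1. \tag{A3}
$$

Since $R\ge(p-\beta)\mathbb E_+N$, taking $p=p^*$ proves the first claim.

*Step 2: A weighted sum of regrets.* Take $p=\beta+\varepsilon$, fix $\delta>0$, and let $n$ be as in Lemma 4. For large $L$ we have $n<T$ and $n/(T-n)\le\delta$.

Realize the process from one i.i.d. sequence, whose $j$th term is the demand in the $j$th period with a positive order. The event $\{N>j\}$ is determined by the first $j$ terms and the policy's random seed. On that event, so is the $(j+1)$st positive order. Denote this order, truncated at $M$, by $z_j\in[1,M]$.

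For $w\in(0,1]$, equation (2) and a change of measure give

$$
\begin{aligned}
R_++wR_-&\ge\varepsilon\sum_{j\ge0}\mathbb E_+\big[\mathbf 1\{N>j\}\big(1+(z_j-1)+w\Lambda_j(M-z_j)\big)\big]\\
&\ge\varepsilon\,\mathbb E_+N+\varepsilon(M-1)\sum_{j=0}^{n-1}\mathbb E_+\big[\mathbf 1\{N>j\}\min\{1,w\Lambda_j\}\big].
\end{aligned}
$$

For $j<n$, (A2) implies

$$
\mathbb E_+\big[\mathbf 1\{N\le j\}\min\{1,w\Lambda_j\}\big]\le\mathbb P_-(N\le j)\le\frac R{\varepsilon M(T-n)} .
$$

Removing the indicators from the sum thus changes the bound by at most $\delta R$.

For small $\varepsilon$ and large $L$, (A3) gives $\varepsilon\mathbb E_+N\ge(1-\delta)\Gamma L$, and $\Psi(w)\le2\le\delta L$. Lemma 4 now yields

$$
(1+w+\delta)R\ge\Gamma\,[L+M\Psi(w)-2\delta(M+L)].
$$

Write $\Phi=\Phi(L/M)$ and choose $w=e^{1-\Phi}$. Then $L=M(\Phi-w)$ and $\Psi(w)=w(1+\Phi)$, so $L+M\Psi(w)=(1+w)M\Phi$. Since $M+L\le2M\Phi$,

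$$
R\ge\frac{1+w-4\delta}{1+w+\delta}\,\Gamma M\Phi\ge(1-5\delta)\,\Gamma M\Phi .\qquad\square
$$

### Proof of Theorem 3

*Step 1: The search.* We first record a description that holds for all inputs. For each $\ell\le i<M$, let $S_i(j)$ be the sum of (5) over $j$ blocks, whether or not these terms are observed. This is a random walk with drift $m(F(i)-\beta)$, and it is nondecreasing in $i$. Let $\tau_i$ be its first passage time to $[r,\infty)$. By monotonicity in $i$:

- Units below $\ell$ are always stocked.
- Unit $i\ge\ell$ is stocked in the first period of block $j$ exactly when $j\le\tau_i$.
- It is stocked in the other periods exactly when $j\le\tau_i$ and either $i=\ell$ or $S_i(j-1)<-s$.
- The output is the smallest $i$ with $\tau_i\le n$, or $M$ if there is none.

Now take $\ell=0$ and $m=1$, so that $Z_i=\mathbf 1\{D\le i\}-\beta$. By Lemma 1(c), a bad unit costs at most $\Delta_i\mathbb E\tau_i\le r+1$. By Lemma 1(b), a good unit costs at most $n\Delta_ie^{-8\Delta_ir}\le n/(8r)$. Hence

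$$
\text{regret of the search}\le M\max\{r+1,\ n/(8r)\}. \tag{A4}
$$

A wrong output requires $\tau_{x^*-1}\le n$ or $\tau_{x^*}>n$, where indices outside $\{0,\dots,M-1\}$ are ignored. Its probability is at most $e^{-8\varepsilon r}+(r+1)/(\varepsilon n)$. For the parameters of $\pi^c$, this is less than $1/4$, and (A4) is at most $CM/\varepsilon$.

*Step 2: The audit.*

**Lemma 5.** *Let $r\ge1/\varepsilon$. Run $\mathrm{Audit}(k,m,r,K)$ through block $\min\{\tau,T\}$, where $\tau$ is the block of the alarm. Let $A$ be its expected regret.*

*(a) If $k\ne x^*$, then $A\le CmM[r+(K+1)/\varepsilon]$.*

*(b) If $k=x^*$, then $\mathbb P(\tau\le T)\le2e^{-8\varepsilon r}$ and $A\le\kappa g(T)\mathbb P(\tau>T)+C/\varepsilon$.*

*(c) If $k=x^*$, $0<K\le m$ and $\Delta_{k-1}\le1/(8K)$, then $A\le2(g(T)+1)/(K\varepsilon)$.*

*Proof.* Whether a block is a probe is decided before its demands occur. Thus $U$, $W$ and $W'$, indexed by the number of probes, are stopped random walks. Let $N$ be the number of probes, and let $\bar W$ and $\bar W'$ be the final values of $W$ and $W'$. Lemma 2(b) and the probing rule give

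$$
W\le-\theta U\ \text{ at all times},\qquad \bar W\le g(\min\{\tau,T\})+\theta. \tag{A5}
$$

If $k\ge x^*$, Wald's identity and Lemma 2(b) also give

$$
\Delta_k\,\mathbb EN\le\kappa\,\mathbb E\bar W. \tag{A6}
$$

*Part (a), $k>x^*$.* The walk $V$ has drift $\Delta_{k-1}\ge\varepsilon$, so $\mathbb E\tau\le(r+1)/\Delta_{k-1}$. Ordering $k$ costs at most $M\Delta_{k-1}$ per period, for a total of at most $mM(r+1)$. By (A5), (A6) and Lemma 3, probes add at most $\kappa(2\varepsilon^2\mathbb E\tau+\theta)\le Cr$.

*Part (a), $k<x^*$.* Each block costs at most $mM\Delta_k$. The walk $U$ has drift $\Delta_k$, so $\mathbb EN\le(r+1)/\Delta_k$. A block $j$ that is not a probe satisfies $g(j)\le\max\{W,W'\}$. The number of such blocks is therefore at most $H(\sup W)+H(\sup W')$.

By Lemma 2(a), $e^W$ is a supermartingale. Applying Lemma 1(a) to $W$ and Lemma 1(b) to $-U$, and using (A5), we get

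$$
\mathbb P(\sup W\ge v)\le e^{-\gamma v},\qquad\gamma=\max\{1,8\Delta_k/\theta\}\ge c\Delta_k/\varepsilon .
$$

If $K=0$, then $W'\equiv0$. Otherwise $e^{W'}$ is a supermartingale, because $\mathbb E\hat Y=F(k)\le q$. Moreover, $W'\le K\varepsilon\sum(\hat Y-q)$, where $\hat Y\in[0,2]$ and the summands have mean $-(\Delta_k-\varepsilon)$. The same tail bound thus holds for $W'$ with exponent

$$
\gamma'=\max\Big\{1,\frac{2(\Delta_k-\varepsilon)}{K\varepsilon}\Big\}\ge\frac{\Delta_k}{(K+1)\varepsilon}.
$$

By Lemma 3, the expected number of blocks that are not probes is at most $C(K+1)/(\varepsilon\Delta_k)$. This proves (a).

*Part (b).* Both $U$ and $V$ have drift at most $-\varepsilon$, so Lemma 1(b) bounds the alarm probability. Only probes incur regret, so $A=\Delta_k\mathbb EN$.

Extend the walk $V$ indefinitely, and let $\zeta$ be the last index at which it is nonnegative. By Lemma 1(b),

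$$
\mathbb E\zeta\le\sum_{t\ge1}e^{-2\varepsilon^2t}\le\frac1{2\varepsilon^2}.
$$

We apply (A5) in three cases:

- If $\tau>T$, then $\bar W\le g(T)+\theta$.
- If $\tau\le T$ and $U\ge r$ at the alarm, then $\bar W\le0$.
- If $\tau\le T$ and $V\ge r$ at the alarm, then $\tau\le\zeta$, so $\bar W\le2\varepsilon^2\zeta+\theta$.

Hence $\mathbb E\bar W\le g(T)\mathbb P(\tau>T)+1+\theta$. Now apply (A6).

*Part (c).* The average in $\hat Y$ has variance at most $1/(4m)$, and its mean is within $\Delta_{k-1}$ of $q$. Also, $\mathbb P(D=k)=\Delta_{k-1}+\Delta_k$. Using $(x+y)^2\le2x^2+2y^2$, we obtain

$$
\mathbb E(\hat Y-q)^2\le\frac1{2m}+4\Delta_{k-1}+2\Delta_k\le\frac1K+2\Delta_k .
$$

Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the drift of $W'$ is at least

$$
K\varepsilon(\Delta_k+\varepsilon)-(K\varepsilon)^2(1/K+2\Delta_k)\ge K\varepsilon\Delta_k/2 .
$$

As $\bar W'\le g(T)+1$, Wald's identity proves (c). □

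*Step 3: Summing over rounds.* Cut every audit after $T$ blocks and then start a new round. This leaves the first $T$ orders unchanged and makes the rounds i.i.d.

Call a round *terminal* if $k=x^*$ and $\tau>T$. By Step 1 and Lemma 5(b), this has probability $\chi\ge\frac34(1-2e^{-8})\ge\frac12$. The horizon ends no later than the end of the first terminal round. By Step 1 and Lemma 5, the expected regret of a round is at most $\chi\kappa g(T)+CM/\varepsilon$.

The expected number of rounds through the first terminal one is $1/\chi$. Wald's identity bounds the total regret by $\kappa g(T)+CM/\varepsilon$. Lemmas 2(c) and 3 complete the proof. □

### Proof of Theorem 4

Fix $\rho$. Throughout, $\varepsilon$ is sufficiently small in terms of $\beta$ and $\rho$ alone. Note that $1/\varepsilon\le C\Gamma$.

*Step 1: The pilot.* Its regret is at most $Mn_0\le M\Gamma/\rho$. Define

$$
\mathcal G=\{\ell\le x^*,\ F(\ell)\ge\beta-2\eta\}.
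$$

If $\ell>x^*$, then $\hat F(x^*)<\beta-\eta$. If $F(\ell)<\beta-2\eta$, then $\hat F(i_0)\ge\beta-\eta$, where $i_0$ is the largest index with $F(i_0)<\beta-2\eta$. Hoeffding's inequality gives

$$
\mathbb P(\mathcal G^c)\le2e^{-2n_0\eta^2}\le2\exp(-2\varepsilon^{-1/4}).
$$

The search on $\mathcal G^c$ therefore contributes at most $Mmn\,\mathbb P(\mathcal G^c)\le M\Gamma/\rho$. In Steps 2 and 3 we condition on a pilot outcome in $\mathcal G$.

*Step 2: Exponential moments of the scores.* Fix $\ell\le i<M$. Both $|F(\ell)-\beta|$ and $F(i)-F(\ell)$ are at most $d_i:=\Delta_i+2\eta$. The sum in (5) has absolute value at most $m$ and second moment

$$
mF(\ell)(1-F(\ell))+m^2(F(\ell)-\beta)^2\le m\sigma^2+2m^2d_i .
$$

The last indicator in (5) has mean at most $d_i$. Consequently,

$$
|Z_i|\le2m,\qquad \mathbb EZ_i^2\le m\sigma^2+5m^2(\Delta_i+2\eta).
$$

Let $X_i=Z_i$ for a bad unit and $X_i=-Z_i$ for a good one, so that $\mathbb EX_i=m\Delta_i$. For $\psi>0$, Taylor's theorem gives

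$$
\frac{\mathbb Ee^{-\psi X_i}-1}{m\psi}\le-\Delta_i+\frac\psi2e^{2m\psi}\big[\sigma^2+5m(\Delta_i+2\eta)\big]. \tag{A7}
$$

Put $\varphi=(1-1/\rho)/\Gamma$. For a bad unit, take $\psi=\varphi$. For a good unit, take $\psi=\varphi_i:=\varphi\Delta_i/\varepsilon$, and note that $\Delta_i\le2\eta$ on $\mathcal G$. In both cases,

$$
\psi\le C\eta,\qquad \psi\sigma^2/2\le(1-1/\rho)\Delta_i .
$$

The right side of (A7) is then at most $\Delta_i(-1/\rho+Cm\eta)$, which is negative for small $\varepsilon$. Thus

$$
\mathbb Ee^{-\varphi Z_i}\le1\ \text{ for bad }i,\qquad \mathbb Ee^{\varphi_iZ_i}\le1\ \text{ for good }i\ge\ell. \tag{A8}
$$

Since $\sigma^2\le1/4$ and $\rho\ge2$, we also have $\varphi_i\ge\max\{\varphi,4\Delta_i\}$.

*Step 3: Regret of the search.* We use the description in Step 1 of the proof of Theorem 3, with $s=\alpha\Gamma$.

For a bad unit, Lemma 1(c) gives $m\Delta_i\mathbb E\tau_i\le r+2m\le2r$. If unit $\ell$ is bad, it therefore costs at most $2r\le C\rho\Gamma$.

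A bad unit $i>\ell$ costs at most $2r/m$ in the first periods of blocks. For the other periods, apply Lemma 1(d) with (A8). Its total cost is at most

$$
\frac{2r}m+2m+\frac{e^{-\varphi s}}\varphi\le\Gamma\Big(e^{-\alpha}+\frac C\rho\Big). \tag{A9}
$$

Here we used $e^{-(1-1/\rho)\alpha}\le e^{-\alpha}+1/\rho$. This holds for every $\alpha\ge0$, because $\alpha e^{-x\alpha}\le1$ for $x\ge1/2$.

A good unit $i\ge\ell$ can be missed in block $j$ only if $\tau_i<\infty$ or $-S_i(j-1)\le s$. By (A8) and parts (a) and (d) of Lemma 1, its cost is at most

$$
mn\Delta_ie^{-4\rho\Delta_i/\varepsilon}+2m+s+\frac1\varphi\le\Gamma\Big(1+\alpha+\frac C\rho\Big). \tag{A10}
$$

Indeed, the first term decreases in $\Delta_i$ on $[\varepsilon,\infty)$, so it is at most $2\rho^5e^{-4\rho}/\varepsilon$.

The output is too low with probability at most $e^{-4\rho}$. By Markov's inequality, it is too high with probability at most $2r/(m\varepsilon n)\le2\rho^{-4}$. Including $\mathcal G^c$, we have unconditionally

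$$
\mathbb P(k\ne x^*)\le4\rho^{-4}. \tag{A11}
$$

*Step 4: Wrong candidates and alarms.* By Lemma 5(a), auditing a wrong candidate costs at most $C\rho^3M\Gamma$. By (A11), this contributes at most $CM\Gamma/\rho$.

The probability of switching to $\pi^c$ within the horizon is at most $4\rho^{-4}+2e^{-8\rho}$. Since $\pi^c$ uses fresh demands, Theorem 3 bounds its contribution by $C\Gamma(M+L)/\rho$.

*Step 5: The two cases.* It remains to add (A9), (A10) and the cost of auditing $k=x^*$.

Suppose that $\Delta_{x^*-1}\le2\eta$. The bounds (A9) and (A10) sum over units to at most $\Gamma M(1+\alpha+C/\rho)$. Since $2\eta\le1/(8\rho)$, Lemma 5(c) bounds the audit cost by $C\Gamma(1+L)/\rho$.

Suppose instead that $\Delta_{x^*-1}>2\eta$. On $\mathcal G$ we then have $\ell=x^*$, so the search misses no good unit. The bounds (A9) sum to at most $\Gamma M(e^{-\alpha}+C/\rho)$. By Lemmas 2(c), 3 and 5(b), the audit costs at most $(1+1/\rho)\Gamma L+C\Gamma\log(2+L)$.

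In either case, adding Steps 1 and 4 and the cost $C\rho\Gamma$ of unit $\ell$ proves the theorem. □

### Proof of Theorem 5

Part (b) follows from Theorems 2 and 3 and Lemma 2(c).

The lower bound in (a) follows by taking the larger of the first bounds in Theorems 1 and 2. For $T\ge\varepsilon^{-2}$, Theorem 3 gives the upper bound. For $T<\varepsilon^{-2}$, run $\mathrm{Search}(0,1,T,\sqrt T,0)$, whose regret is at most $M(\sqrt T+1)$ by (A4).

The lower bound in (c) is in Theorem 2. For the upper bound, take $\alpha=\Phi(L/M)-1$ in Theorem 4. Both terms of the maximum then equal $M\Phi(L/M)$, which is at least $(M+L)/2$. The relative error is at most

$$
C\Big[\frac1\rho+\frac{\rho+\log(2+L)}L\Big].
$$

Choose $\rho$ large, and then take $\varepsilon$ small and $L$ large. None of these choices depends on $M$. □

### Proof of Theorem 6

With the indicator, an order $x$ reveals $\mathbf 1\{D\le i\}$ for all $i\le x$. We make two changes. In Algorithm 2, order $k$ during probes as well. In (4), drop the maximum with $1$. All statistics remain observable and keep the same values.

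An audit of $x^*$ now has zero regret, and Lemma 5(a) still holds. The proof of Theorem 3 shows that the modified $\pi^c$ has regret at most $CM/\varepsilon$ for every $T$. Together with (A4), applied with $n=T$ and $r=\sqrt T$, this proves the first claim.

In the modified search, unit $\ell$ follows the same rule as the units above it, so it satisfies (A9) or (A10). Run the modified Algorithm 3 with $\alpha=0$, switching to the modified $\pi^c$ after an alarm. Steps 1–4 of the proof of Theorem 4 bound its regret by $\Gamma M(1+C/\rho)$, for every $T$ and all sufficiently small $\varepsilon$. Since $\rho$ is arbitrary, Theorem 1 and $\mathcal R^u\le\mathcal R^{pc}$ complete the proof. □
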